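# Interactions Without Paths: Almost Every Way of Distributing Synergies Is Indecomposable

Claude

*Autonomous unpublished manuscript*

## Abstract

Attribution methods explain a black-box model by dividing its output among the input features. Interaction methods divide it among groups of at most $k$ features. The theory of attributions rests on a structure theorem: every method obeying the standard axioms is a mixture of path methods, and Integrated Gradients is the only symmetric path method. We ask what replaces paths for interactions, and show that nothing does. For $n$ continuous features and every order $1<k<n$, consider the methods satisfying completeness, linearity, null feature, the baseline test for interactions, and positivity. We prove that the indecomposable methods form a dense $G_\delta$ subset of this class, and also of its symmetric subclass. Any family whose mixtures approximate all methods must therefore approximate them all without mixing. Mixtures of path-like methods are nowhere dense. Finally, every method is singled out, to any prescribed accuracy, by some finite linear benchmark. These phenomena occur at neither $k=1$ nor $k=n$.

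## 1 Introduction

Game theory supplies many of the tools used to explain machine learning models. The Shapley value and Integrated Gradients (IG) [STY17] score individual features. The Shapley–Taylor index [SDA20], Faith-Shap [TYR23] and the Integrated Hessian [JSL21] score groups of features. Lundstrom and Razaviyayn [LR23a] placed such methods in one framework: a model decomposes uniquely into *synergies*, and a method is a policy for distributing them. They closed by asking how further methods can be produced, and whether any of them is best.

For attributions, the available methods are known. By theorems of Weber [Web88] for binary features and Friedman [Fri04] for continuous ones, they are the mixtures of path methods. Thus all methods come from one simple construction, and every linear criterion is optimized by a single path. Symmetry then selects the straight path, which is the original case for IG [STY17, LR23b]. At the other end, $k=n$, there is only one method [LR23a].

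This paper treats all the orders in between. Its contributions are as follows:

- We show that a generic $k^{\text{th}}$-order method is not a mixture of other methods. The same holds for a generic symmetric method, even if the components are allowed to be asymmetric. The property that characterizes IG at order one is thus shared by almost every symmetric method at the intermediate orders (Theorem 1).
- We show that path-like methods, under a very broad definition, generate only a nowhere dense set (Theorem 2).
- We show that every method is, up to an arbitrarily small error, the sole winner of a finite linear benchmark (Corollary 2). This gives a precise form to the view in [LR23a] that the choice of method must depend on the goal.
- We obtain the corresponding density theorem for truthful allocation of one item among three or more agents (Corollary 3).

## 2 Background

### 2.1 Notation and Terminology

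Let $N=\{1,\dots,n\}$. We fix an input and a baseline that differ in every feature, and rescale them to $(1,\dots,1)$ and $0$. A model is a function $F$ on $[0,1]^n$. For $S\subseteq N$, write $\partial_S=\prod_{i\in S}\partial/\partial y_i$ and let $1_S$ be the indicator vector of $S$. We abbreviate $(S\setminus\{i\})\cup\{j\}$ to $S-i+j$.

A *synergy function* of $S$ depends only on the features in $S$, and vanishes when any of them is $0$. An example is a monomial $y^m$ whose exponent has support $S$. The synergy of $S$ in $F$, evaluated at the input, is
$$\phi_S(F)=\sum_{T\subseteq S}(-1)^{|S|-|T|}F(1_T).$$

A *$k^{\text{th}}$-order method* assigns a number $\mathrm I_S(F)$ to each polynomial $F$ and each $S$ with $1\le |S|\le k$. The methods considered below extend automatically to all $C^k$ models.

### 2.2 Axioms

The first four axioms are those of [LR23a].

1. **Completeness:** $\sum_S \mathrm I_S(F)=F(1_N)-F(0)$.
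2. **Linearity:** each $\mathrm I_S$ is linear in $F$.
3. **Null Feature:** $\mathrm I_S(F)=0$ if $F$ does not depend on some feature in $S$.
4. **Baseline Test for Interactions:** if $F$ is a synergy function of $S$ and $|S|\le k$, then $\mathrm I_T(F)=0$ for every nonempty $T\subsetneq S$.

These axioms define an affine space. The path theorem also requires a sign condition, and we use its usual higher-order form (compare [FKM06] for binary features).

5. **Positivity:** if $\partial_SF\ge0$ on $[0,1]^n$, then $\mathrm I_S(F)\ge0$.

For example, two features that reinforce each other everywhere may not be given a negative interaction. We call a method *admissible* if it satisfies axioms 1–5. We treat the last axiom as optional.

6. **Symmetry:** $\mathrm I_{\pi S}(F\circ\pi^{-1})=\mathrm I_S(F)$ for every permutation $\pi$ of the features.

### 2.3 Attribution and Interaction Methods

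A continuous, coordinatewise nondecreasing path from the baseline to the input defines the *path method* $\mathrm I_i(F)=\int\partial_iF\,dy_i$. The straight path gives IG. The **path theorem** states that every admissible first-order method is the average of path methods under some probability measure ([Fri04, Theorem 1], [LHR22, Theorem 2]).

At order $k$, the Shapley–Taylor index and the Sum of Powers method of [LR23a] are symmetric and admissible. Their positivity can be read from their definitions, which are nonnegative combinations of integrals of $\partial_SF$. Later work has organized and enlarged the collection of known methods [GS24, BM26, BBF26]. To our knowledge, the convex structure of the whole class has not been determined at any order $1<k<n$.

The closest results come from mechanism design. Niemeyer and Preusser [NP24] show that truthful allocation without money, on finite type spaces, has stochastic extreme points. Lahr and Niemeyer [LN24] prove a density theorem for extreme points in multidimensional screening. Dense extreme points were known earlier for the Poulsen simplex [Pou61] and for convex functions of two variables [Joh74]. Deducing density from approximate rigidity by Baire category is a standard device. The new ingredient here is the construction of the rigid methods.

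## 3 Interaction Methods as a Convex Set

### 3.1 A Representation by Measures

Write $R(F)=\sum_{|T|\ge k}\phi_T(F)$ for the total synergy of the groups of size at least $k$.

**Proposition 1.** A method is admissible if and only if $\mathrm I_S=\phi_S$ for $|S|<k$ and $\mathrm I_S(F)=\int\partial_SF\,d\mu_S$ for $|S|=k$, where the $\mu_S$ are finite nonnegative measures on $[0,1]^n$ satisfying
$$\sum_{|S|=k}\int\partial_SF\,d\mu_S=R(F).\tag{1}$$
In that case the marginal of $\mu_S$ on the coordinates in $S$ is Lebesgue measure. Moreover, (1) holds for all $C^k$ models, and for all products of continuous piecewise linear functions of single features.

The proof is in Appendix A. In the terminology of [LR23a], every admissible method is top-distributing. The augmented recursive methods of that paper therefore violate positivity when $1<k<n$.

We identify an admissible method with the family $\mu=(\mu_S)$. Let $\mathcal M$ be the set of admissible methods and $\mathcal M^{\rm sym}$ the symmetric ones. We use the distance
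$$d(\mu,\nu)=\max_{|S|=k}\ \sup_{f\text{ 1-Lipschitz}}\Big|\int f\,d\mu_S-\int f\,d\nu_S\Big|.$$
The scores that two methods give to $S$ differ by at most their distance times the Lipschitz constant of $\partial_SF$. This distance metrizes weak convergence, which here is the same as convergence on every monomial. Both $\mathcal M$ and $\mathcal M^{\rm sym}$ are compact and convex.

### 3.2 Motivation: What Should Replace a Path?

Paths have two properties that make sense at every order.

**Definition 1 (Indecomposable Method).** A method is *indecomposable* if it is an extreme point of $\mathcal M$, that is, if it is not the average of two different admissible methods.

**Definition 2 (Pure Method).** An admissible method is *pure* if each $\mu_S$ is carried by the graph of a measurable map $y_S\mapsto y_{N\setminus S}$.

For each value of the features in $S$, a pure method examines one setting of the other features. Path methods are pure. So are the terms obtained from single orderings in the Shapley–Taylor index. Pure methods are indecomposable, because the graph and the Lebesgue marginal determine $\mu_S$.

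For $k=1$, the path theorem shows that the indecomposable, pure and path methods coincide. If such a method is symmetric, then its path, which is the support of $\sum_i\mu_i$, is totally ordered and invariant under permutations. It must then be the diagonal. So **IG is the only symmetric indecomposable method of order one.** For $k=n$, Proposition 1 leaves only the synergy function.

One might expect a similar description at the intermediate orders, with a distinguished extension of IG at its center.

## 4 Indecomposable Methods Are Generic

Recall that a dense $G_\delta$ set is a dense countable intersection of open sets. It is the topological notion of "almost every".

**Theorem 1.** Let $1<k<n$. The indecomposable methods form a dense $G_\delta$ subset of $\mathcal M$. The symmetric methods that are indecomposable in $\mathcal M$ form a dense $G_\delta$ subset of $\mathcal M^{\rm sym}$.

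In particular, Shapley–Taylor and Sum of Powers are limits of symmetric methods that admit no decomposition at all. The theorem also rules out a path theorem for any proposed notion of path.

**Corollary 1.** Let $1<k<n$ and $\mathcal G\subseteq\mathcal M$. If every admissible method is a limit of finite mixtures of members of $\mathcal G$, then every admissible method is a limit of members of $\mathcal G$. The same holds with "symmetric admissible" in place of "admissible".

Extreme points are sometimes dense simply because randomness can be imitated by rapid deterministic oscillation. That is not the explanation here.

**Theorem 2.** Let $1<k<n$. The closed convex hull of the pure methods is nowhere dense in $\mathcal M$. Its intersection with $\mathcal M^{\rm sym}$ is nowhere dense in $\mathcal M^{\rm sym}$.

The table summarizes all orders.

| Order | Indecomposable methods | Symmetric indecomposable methods | Closed convex hull of pure methods |
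|---|---|---|---|
| $k=1$ | path methods | IG only | all of $\mathcal M$ |
| $1<k<n$ | generic | generic | nowhere dense |
| $k=n$ | synergy function only | synergy function only | all of $\mathcal M$ |

Both theorems follow from one rigidity statement. Write $\nu\le2\mu$ if $\nu_S\le2\mu_S$ for all $S$. For admissible methods, this says exactly that $\mu$ is the average of $\nu$ and another admissible method.

**Theorem 3.** Let $1<k<n$, $\mu\in\mathcal M$ and $\omega>0$. There is $\mu^*\in\mathcal M$, symmetric if $\mu$ is, such that:

(a) every $\nu\in\mathcal M$ with $\nu\le2\mu^*$ satisfies $d(\nu,\mu)<\omega$;

(b) $\mu^*$ is not in the closed convex hull of the pure methods.

The proof is in Appendix B. We first place the method on a grid, and give the density on each cell a small identifying pattern. We then break each cell into a long chain of boxes, which we call a *wire*. Completeness acts as a conservation law along the wire. As a result, a component $\nu$ can rescale a cell but can barely change its pattern. The patterns are chosen so that completeness then forces nearly all the scale factors to agree.

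Theorems 1 and 2 and the corollaries are deduced in Appendix C.

## 5 Consequences

### 5.1 Every Method Is Nearly Best for Some Goal

A *benchmark* consists of one polynomial model $F_S$ for each group of size $k$. It gives a method the score $\sum_S\mathrm I_S(F_S)$. By linearity, any weighted sum of reported interactions on finitely many polynomial test models has this form, up to a constant.

**Corollary 2.** Let $1<k<n$, $\mu\in\mathcal M$ and $\omega>0$. There is a benchmark whose maximizers over $\mathcal M$ all lie within distance $\omega$ of $\mu$. If $\mu$ is symmetric, the benchmark can be chosen invariant under relabeling of the features.

This is false for attributions. Every benchmark has a path method among its winners, so none can single out the Shapley value in this sense when $n\ge2$.

### 5.2 Truthful Allocation

Suppose one item must be given to one of $n$ agents with values $u\in[0,1]^n$. An allocation rule is a measurable map $q$ from value profiles to probability vectors. It can be made truthful in dominant strategies, using payments, exactly when each $q_j$ is nondecreasing in $u_j$ [Mye81]. Identify rules that agree almost everywhere, and give them the weak* topology of $L^\infty$.

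**Corollary 3.** For $n\ge3$, the extreme points form a dense $G_\delta$ subset of the truthful allocation rules. The closed convex hull of the deterministic truthful rules is nowhere dense.

## 6 Concluding Remarks

Synergy distribution gives a common language for attributions and interactions, but the two classes of methods have very different shapes. Attributions are generated by paths. At every intermediate order, the only closed family that generates all interaction methods is the whole class. Symmetry does not change this. Dropping the baseline test does not help either. That axiom sets certain nonnegative numbers $\mathrm I_T(y^m)$ to zero, so our indecomposable methods remain indecomposable in the larger class.

Further axioms can still select a particular method. Our results show that indecomposability, or being optimal for some linear benchmark, cannot do so. The methods constructed here are evidence of this freedom and are not proposed for practical use. We have also kept $n$ fixed. We do not know whether density persists for symmetric monomial rules that must be consistent across all $n$.

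# Appendix

## A Proof of Proposition 1

Let $\mathrm I$ be admissible. By linearity and positivity, $\mathrm I_S(F)$ is a positive linear functional of the polynomial $\partial_SF$. The Weierstrass and Riesz theorems represent it by a unique finite nonnegative measure $\mu_S$, for each $1\le|S|\le k$.

If $m$ has support $S$, axioms 1, 3 and 4 give $\mathrm I_S(y^m)=1$. So the $S$-marginal of $\mu_S$ has the moments of Lebesgue measure, and equals it. If $|S|<k$ and $j\notin S$, the baseline test gives
$$0=\mathrm I_S\Big(y_j\prod_{i\in S}y_i\Big)=\int y_j\,d\mu_S.$$
Thus $\mu_S$ lives on $\{y_{N\setminus S}=0\}$, and $\mathrm I_S=\phi_S$. Completeness now reads as (1). Conversely, the stated formulas satisfy all five axioms directly.

Polynomial approximation extends (1) to $C^k$ models. A continuous piecewise linear function of one variable is a uniform limit of smooth functions whose derivatives converge boundedly off a finite set. The marginals are Lebesgue, so dominated convergence extends (1) to products of such functions. ∎

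## B Proof of Theorem 3

Let $\Gamma$ be the group of all permutations of $N$ if $\mu$ is symmetric, and the trivial group otherwise. It suffices to take $\omega$ small and prove (a) with the bound $O(\omega)$, where the constant depends only on $n$.

A *box of type $S$* is a product of nondegenerate closed intervals, its *sides*, in the directions of $S$, and of points in the other directions. For such a box $\sigma$, put $\Delta_\sigma F=\int_\sigma\partial_SF$. This is the alternating sum of $F$ over the corners of $\sigma$. When $|S|=k$, we identify $\sigma$ with Lebesgue measure on it, placed in component $S$.

If a box $C$ has a side in direction $i$, let $D_iC$ be its upper facet minus its lower facet in that direction. By the fundamental theorem of calculus,
$$\Delta_{D_iC}=\Delta_C.\tag{2}$$

### B.1 Reduction to a Grid

For an $n$-dimensional box $Q=[a,b]\subseteq[0,1]^n$, let $R_Q$ be the functional $R$ with baseline $a$ and input $b$. Fix an ordering of the features, and group the synergies by their last $k$ elements. This gives the ordering formula of [SDA20]:
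$$R_Q=\sum_{|S|=k}\Delta_{\sigma_S}.\tag{3}$$
Here $\sigma_S$ is the face of $Q$ of type $S$ on which, for $l\notin S$, $y_l=b_l$ if $l$ precedes all of $S$, and $y_l=a_l$ otherwise.

**Lemma 1.** $R-R_Q$ is a finite sum of terms $\Delta_\sigma$. Each $\sigma$ is a $k$-dimensional box with corners in $\prod_l\{0,a_l,b_l,1\}$, and has a side $[0,a_i]$ or $[b_i,1]$ in some direction $i$.

*Proof.* Enlarge $Q$ one endpoint at a time. To move $b_i$ to $1$, use (3) with $i$ last. To move $a_i$ to $0$, use (3) with $i$ first. In either case, the faces with $i\notin S$ stay fixed and the others are lengthened in direction $i$. ∎

We can therefore transplant a method affinely to $[\eta,1-\eta]^n$, and complete it with the boxes of Lemma 1, averaged over $\Gamma$. Call this *padding*. The added mass in each component is $1-(1-2\eta)^k$, so the padded method tends to the original as $\eta\to0$.

Consider a grid $0<t_0<\dots<t_L<1$, used in every coordinate. For $1\le r\le L$, call $[t_{r-1},t_r]$ *slot $r$*. The $k$-dimensional grid cells in $[t_0,t_L]^n$ are *inner cells*. We label one by $(S,c)$, where $S$ is its type and $(t_{c_l})_{l\in N}$ is its upper corner. Call the label $c$, and the cell, *regular* if the entries of $c$ are distinct and positive.

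**Lemma 2.** There are a grid with $L>n$ and mesh less than $\omega$, and a $\Gamma$-invariant method $w=\sum_\sigma w_\sigma\sigma$ made of grid cells, such that:

1. $d(w,\mu)<\omega$;
2. every inner cell has positive rational weight;
3. every other cell of nonzero weight has a side $[0,t_0]$ or $[t_L,1]$;
4. the regular cells carry mass greater than $1-\omega$ in each component.

*Proof.* After a small padding, we may assume that each $\mu_S$ gives mass greater than $1-\omega/2$ to the open cube.

Let $\mathcal B_LF$ be the tensor Bernstein polynomial of $F$. It agrees with $F$ at the corners of the cube, so $R(\mathcal B_LF)=R(F)$. On the uniform grid of mesh $1/L$,
$$\partial_S\mathcal B_LF(y)=L^k\,\mathbb E\,\Delta_{(S,c)}F.$$
Here the $c_l$ are independent, with law $1+\mathrm{Bin}(L-1,y_l)$ for $l\in S$ and $\mathrm{Bin}(L,y_l)$ otherwise. Hence $F\mapsto\mathrm I(\mathcal B_LF)$ is a method made of grid cells. Its measure is obtained by drawing $y\sim\mu_S$, then $c$, and then a uniform point of the cell. As $L\to\infty$, it converges to $\mu$. For $y$ in the open cube, the probability that $c$ is regular tends to one.

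Any given cell has positive weight in some grid method. To see this, apply (3) with a suitable ordering to an $n$-dimensional cell containing it, and then apply Lemma 1. Mixing in a small $\Gamma$-invariant average of these methods makes every weight positive.

The weights of the $\Gamma$-invariant grid methods form a rational polytope, so a further small change makes them rational. Finally, pad once more with very small $\eta$. Transplanting preserves the weights. ∎

### B.2 Tagging the Cells

A *move* is a tuple $(S,h,i,j,c,c')$ with the following properties:

- $|S|=k$, $h$ and $i$ are distinct elements of $S$, and $j\notin S$;
- $c$ is regular;
- $c'$ agrees with $c$ except that $0\le c'_j<c_j$.

Moves exist because $1<k<n$.

In the interior of each slot choose pairwise disjoint closed intervals. One of them, the *bulk*, has relative length greater than $1-\omega$. The others are *tags*, one for each move whose index $c_h$ is that slot. The same intervals are used in every coordinate.

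For a move with tag $A$, form a box $C$ of type $S\cup\{j\}$ from the cell $(S,c)$. Shrink its side in direction $h$ to $A$, and extend it over $[t_{c'_j},t_{c_j}]$ in direction $j$. Add to $w$ the combination
$$\varepsilon\sum_{\text{moves}}\ \sum_{\pi\in\Gamma}\pi(D_jC-D_iC).\tag{4}$$
By (2), this preserves (1).

The density on an inner cell $\sigma$ becomes
$$\rho_\sigma=w_\sigma+\varepsilon\sum_Hn_H1_H.$$
Here the $n_H$ are integers, and $H$ ranges over the boxes obtained by shrinking one side of $\sigma$ to a tag. Fix a rational $\varepsilon>0$ so small that $\varepsilon|n_H|<w_\sigma/(2k)$ in all cases. Then $\rho_\sigma>w_\sigma/2$, so the result is admissible.

Now fix $\tau>0$ with
$$\frac{2\tau}{\varepsilon}\cdot\#\{\text{inner cells}\}<\omega.\tag{5}$$

### B.3 Smoothing the Grid

Around each $t_r$ choose a closed interval $J_r\subset(0,1)$ of positive length less than $\omega$, called a *zone*. The zones are disjoint from each other and from all bulks and tags. The *core* of slot $r$ is the closed interval between $J_{r-1}$ and $J_r$.

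Let $\lambda_r$ be the probability measure on $J_r$ that has mass $\gamma>0$ at each endpoint and is otherwise uniform. Independently for each coordinate and each $r$, move $t_r$ to a random point with law $\lambda_r$. Keep $0$, $1$, the tags and all weights fixed.

For a combination of boxes, (1) is an identity between point evaluations. It survives this order-preserving relabeling, as does nonnegativity. Taking the expectation gives a $\Gamma$-invariant method $\bar\mu$.

Call an inner cell $\sigma=(S,c)$ *active* if the entries $c_i$, $i\in S$, are distinct. Every regular cell is active. For an active cell, let $X$ be the product of the cores of its sides, and put
$$J_\sigma=\prod_{l\notin S}J_{c_l},\qquad\lambda_\sigma=\bigotimes_{l\notin S}\lambda_{c_l}.$$
The method $\bar\mu$ has three properties.

**(S1)** Over $y_S\in X$, the measure $\bar\mu_S$ is the sum of $\rho_{\sigma'}(y_S)\,dy_S\otimes\lambda_{\sigma'}$ over the inner cells $\sigma'$ with the same type and sides as $\sigma$. This uses item 3 of Lemma 2.

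**(S2)** For $T\ne S$, the support of $\bar\mu_T$ misses $\{y_S\in\operatorname{int}X\}$. Indeed, on that support a coordinate in $S\setminus T$ lies in a zone or in $\{0,1\}$.

**(S3)** Let $i\in S$ and $j\notin S$. On each of the two facets of $X\times J_\sigma$ in direction $i$, the measure $\bar\mu_{S-i+j}$ dominates a positive multiple of $(n-1)$-dimensional Lebesgue measure.

To verify (S3), take an inner cell of type $S-i+j$ whose side in direction $j$ has $t_{c_j}$ as an endpoint. Let its $i$-th coordinate be the appropriate one of $t_{c_i-1}$ and $t_{c_i}$, and let it agree with $\sigma$ in the other directions. With probability $\gamma^2$, its $i$-th coordinate moves to the required endpoint of the core, and its side in direction $j$ expands to cover $J_{c_j}$. Its other fixed coordinates have independent laws with uniform parts, and its density is bounded below.

In the interior of each zone choose many disjoint closed intervals of equal length that nearly fill the zone. For each active $\sigma$, consider all boxes $Z\subset J_\sigma$ that are products of pairwise different chosen intervals. If $\gamma$ is small and the intervals are sufficiently numerous and exhaustive, then
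$$\sum_Z\lambda_\sigma(Z)>1-\tau/2.\tag{6}$$

Call each product $Y=X\times Z$ a *region*. The regions are pairwise disjoint. Each has $n$ different sides, so $\Gamma$ permutes them freely. We may therefore modify $\bar\mu$ in one region from each orbit and copy the modification to the others.

### B.4 Building a Wire

Fix a region $Y=X\times Z$ of an active cell $\sigma$ of type $S$, and write $\rho=\rho_\sigma$.

The endpoints of the bulks and tags cut each side of $X$ into *pieces*. The first and last are *end pieces*; they are neither bulks nor tags. We use the following terms.

- A *block* is a product of pieces. It is *inner* if it uses no end piece. The density $\rho$ has a constant value $\rho(B)$ on each block $B$.
- A *slab* is obtained from $X$ by shrinking one side to a piece.
- A *node* is a corner of a block that lies in $\operatorname{int}X$.

For a node $v$, let $\Psi_v$ be the product of the one-dimensional hat functions of this subdivision that peak at $v$. The *charge* of a bounded function $f$ on $X$ is the function on nodes
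$$\operatorname{ch}f(v)=\int_X f\,\partial_S\Psi_v.$$
It is a signed sum of the averages of $f$ over the $2^k$ blocks at $v$. If a box is a union of blocks, its indicator has charge $\pm1$ at those of its corners that are nodes, and no other charge. In particular, slabs have no charge, because $k\ge2$. Write $[v]$ for the unit charge at $v$.

**Lemma 3.** There are a positive integer $q$, nodes $v_0,\dots,v_\ell=v_0$, and boxes $H_1,\dots,H_\ell$, each a union of blocks, such that
$$\sum_{p=1}^\ell1_{H_p}=q\rho\ \text{ a.e.},\qquad \operatorname{ch}1_{H_p}=[v_p]-[v_{p-1}].$$
Moreover, suppose that $f$ is bounded, vanishes outside $H_p$, and has charge $\kappa'[v_p]-\kappa[v_{p-1}]$. Then $\kappa'=\kappa$, and $f$ has average $\kappa$ on every inner block in $H_p$.

*Proof.* The slabs in each direction partition $X$. By the choice of $\varepsilon$, the function $\rho$ is therefore a combination of all the slabs with strictly positive rational coefficients. Choose $q$ to turn these coefficients into large integers, and take that many copies of each slab. We turn the copies into the arcs of a directed multigraph on the nodes.

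Consider a slab whose short side, in direction $i$, is not an end piece. Assign each of its copies to a pair of adjacent nodes $v,v'$ on opposite facets in direction $i$, using every such pair at least once. The hyperplanes $y_l=v_l$, for $l\in S\setminus\{i\}$, cut the copy into $2^{k-1}$ boxes. Since $k\ge2$, half of these have charge $[v']-[v]$ and half have the opposite charge. Regard them as arcs from $v$ to $v'$ and from $v'$ to $v$, respectively.

Regard each copy of any other slab as a loop at a node outside that closed slab. Such a node exists because each side of $X$ has at least two interior subdivision points.

The multigraph is connected and balanced. An Euler circuit gives the required sequence.

It remains to prove the last assertion. For a loop, $f$ vanishes near $v_p$, so $\kappa'=\kappa$, and $H_p$ contains no inner block.

For any other arc, $g=f-\kappa1_{H_p}$ has no charge except possibly at $v_p$. Take a block of $H_p$, and consider its corner nearest to $v_{p-1}$. This corner is a node different from $v_p$. Every other block of $H_p$ at that corner is nearer to $v_{p-1}$. Induction on the distance shows that $g$ has average zero on every block. Its charge then vanishes, so $\kappa'=\kappa$. ∎

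Repeat this circuit $M$ times, giving $H_1,\dots,H_P$ with $P=M\ell$. Fix $j\notin S$ and write $Z=[s^-,s^+]\times Z'$, where the first factor is in direction $j$. If $n=k+1$, the factor $Z'$ is omitted. Choose equally spaced points
$$s^-<s_0<s_1<\dots<s_{P+1}<s^+.$$

Let $O(v)$ be the box spanned by the lower corner of $X$ and a point $v$. Put
$$\delta=\frac{\lambda_\sigma(Z)}{q(M+1)},\qquad g_0=\delta1_{O(v_0)},\qquad g_p=\delta1_{H_p}\ \ (1\le p\le P),\qquad g_{P+1}=\delta q\rho-g_0.$$
These functions are nonnegative, and their sum is $\lambda_\sigma(Z)\rho$. On $Y$, replace $\bar\mu_S$ by
$$\sum_{p=0}^{P+1}g_p(y_S)\,dy_S\otimes(\text{unit mass at }s_p)\otimes\operatorname{unif}(Z').\tag{7}$$

We must now restore (1). The difference of the cumulative densities is
$$G(y_S,s)=\sum_{s_p\le s}g_p(y_S)-\frac{s-s^-}{s^+-s^-}\lambda_\sigma(Z)\rho(y_S).$$
It vanishes at $s^\pm$. It is uniformly $O(1/M)$, because the sequence is periodic. Its charge is $\delta[v_p]$ for $s_p<s<s_{p+1}$, $0\le p\le P$, and zero for $s<s_0$ and $s>s_{P+1}$. By integration by parts, the replacement changes the left side of (1) by the average over $Z'$ of
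$$-\iint G\,\partial_j\partial_SF\,dy_S\,ds.\tag{8}$$

Expand $G(\cdot,s)=\sum_v\theta_v(s)1_{O(v)}$, where $v$ ranges over the upper corners of blocks. All coefficients are $O(1/M)$. When $v$ is a node, $\theta_v(s)$ is the charge of $G(\cdot,s)$ at $v$. For each $v$ and $s$, choose a direction $i\in S$ and add
$$\theta_v(s)\,D_iO(v)\otimes ds\otimes\operatorname{unif}(Z')\tag{9}$$
to component $S-i+j$. By (2), these additions cancel (8). We choose the directions as follows.

- If $v$ is not a node, choose $i$ so that $v_i$ is the upper endpoint of its side of $X$.
- If $v$ is a node, divide each interval $(s_p,s_{p+1})$ into $k$ subintervals, and use each $i\in S$ on one of them.

The only parts of (9) that enter $\operatorname{int}Y$ are the upper facets of the boxes $O(v_p)$, and they have the positive coefficient $\delta$. All other parts have density $O(1/M)$ and lie on the facets covered by (S3). So all measures remain nonnegative when $M$ is large.

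Take such an $M$, also satisfying $M\ge2$ and $1/(M+1)<\tau/2$. Make this modification in every region, equivariantly under $\Gamma$. The result is the method $\mu^*$.

**Lemma 4.** Let $\nu\in\mathcal M$. Suppose that on $\operatorname{int}Y$, each $\nu_T$ is carried by the support of $\mu^*_T$. Then there is $\kappa\ge0$ such that, for every inner block $B$ and every $1\le p\le P$,
$$\nu_S\big(B\times\{s_p\}\times\operatorname{int}Z'\big)=\begin{cases}\kappa|B|&\text{if }B\subseteq H_p,\\0&\text{otherwise.}\end{cases}$$

*Proof.* For $0\le p\le P+1$, let $f_p$ be the density of the measure $E\mapsto\nu_S(E\times\{s_p\}\times\operatorname{int}Z')$ on $X$. It is at most one, by the marginal condition. For $1\le p\le P$ it vanishes outside $H_p$.

Fix a node $v$. Apply (1) for $\nu$ to $\Psi_v(y_S)\chi(y_j)$, multiplied by piecewise linear cutoffs in the remaining variables that increase to the indicator of $\operatorname{int}Z'$. Here $\chi$ is continuous, piecewise linear and supported in $(s^-,s^+)$.

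The right side of (1) is zero. Only mass in $\operatorname{int}Y$ contributes to the left side. Indeed, at the boundary of $Y$ an undifferentiated factor vanishes, while a differentiated coordinate has no atoms. By (S2), only the components $S$ and $S-i+j$ have mass in $\operatorname{int}Y$, and none of them differentiates the cutoffs. Passing to the limit gives
$$\sum_p\chi(s_p)\operatorname{ch}f_p(v)+\int\chi'(s)K_v(s)\,ds=0.$$
Here $K_v$ is the density of the $y_j$-marginal of
$$\sum_{i\in S}(\partial_{S\setminus\{i\}}\Psi_v)\,\nu_{S-i+j}\big|_{\operatorname{int}Y}.$$
This density exists by the marginal condition. It follows that $K_v$ is constant on each $(s_p,s_{p+1})$, and jumps by $\operatorname{ch}f_p(v)$ at $s_p$.

On the subinterval of $(s_p,s_{p+1})$ assigned to $i$, only $\nu_{S-i+j}$ contributes. It lives on the hyperplane $y_i=(v_p)_i$. So $K_v$ vanishes there unless $v_i=(v_p)_i$. Every $i\in S$ is used, and $K_v$ is constant on the interval. Hence $K_v=0$ on $(s_p,s_{p+1})$ unless $v=v_p$.

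Let $\kappa_p$ be the value of $K_{v_p}$ on that interval. Then
$$\operatorname{ch}f_p=\kappa_p[v_p]-\kappa_{p-1}[v_{p-1}]\qquad(1\le p\le P).$$
Lemma 3 shows that all the $\kappa_p$ agree, and gives the stated masses. ∎

### B.5 Proof of Part (a)

Let $\nu\le2\mu^*$ be admissible. Let $\sigma$ be an active cell of type $S$, and let $B$ be one of its inner blocks.

The replacement (7) preserves the mass over $B$. The corrections (9) add nothing over $B$ in component $S$, since each has a differentiated coordinate in the interior of a zone. Hence
$$\mu^*_S(B\times J_\sigma)=\rho_\sigma(B)|B|.$$
By (S1), sets of this form carry all the mass of $\mu_S^*$ over $B$. Define $\beta_\sigma(B)\in[0,2]$ by
$$\nu_S(B\times J_\sigma)=\beta_\sigma(B)\,\rho_\sigma(B)|B|.$$

**Step 1: the scale factor is nearly constant within a cell.** In each region, the sets in Lemma 4 have total $\nu_S$-mass $\kappa Mq\rho_\sigma(B)|B|$. Their contribution to $\beta_\sigma(B)$ therefore does not depend on $B$. By (6) and the choice of $M$, the rest of $B\times J_\sigma$ holds at most a fraction $\tau$ of its $\mu^*_S$-mass. It contributes between $0$ and $2\tau$.

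Write $B_\sigma$ for the product of the bulks, and put $\beta_\sigma=\beta_\sigma(B_\sigma)$. We have shown that
$$|\beta_\sigma(B)-\beta_\sigma|\le2\tau.\tag{10}$$

**Step 2: the tags compare different cells.** Let $u$ be a regular label. In each slot $u_l$ choose an interval $E_l$ that is either the bulk or a tag. Apply (1) to the product of the functions that rise linearly from $0$ to $1$ across $E_l$, and are constant on either side. This model has $R(F)=1$.

Write $\sigma\succeq u$ if $\sigma=(T,e)$ with $e_T=u_T$ and $e\ge u$. Such cells are active. With $E_T=\prod_{l\in T}E_l$, we obtain
$$\sum_{\sigma=(T,e)\succeq u}\beta_\sigma(E_T)\,\rho_\sigma(E_T)=1.\tag{11}$$
Taking $\nu=\mu^*$ gives the same equation without the factors $\beta_\sigma(E_T)$.

Fix a move $(S,h,i,j,c,c')$ with tag $A$, and suppose $u_h=c_h$. Write (11) once with bulks only, and once with $E_h=A$ and bulks elsewhere. Subtract the two equations and use (10). With $E_T$ referring to the second choice, this gives
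$$\Big|\sum_{\sigma=(T,e)\succeq u}\beta_\sigma\big(\rho_\sigma(E_T)-w_\sigma\big)\Big|\le2\tau.\tag{12}$$
Only the terms of (4) belonging to this move, with $\pi(h)=h$, can contribute. The cells of such a term have labels at most $\pi c$. So a contribution requires $\pi c\ge u$.

First take $u=c$. The inequality $\pi c\ge c$ forces $\pi c=c$, and hence $\pi=\mathrm{id}$. The cells that contribute to (12) are $(S,c)$, with coefficient $\varepsilon$, and $(S-i+j,c)$, with coefficient $-\varepsilon$. Thus
$$|\beta_{(S,c)}-\beta_{(S-i+j,c)}|\le2\tau/\varepsilon.\tag{13}$$

Next suppose that $c'$ is regular, and that no entry $c_l$ with $l\ne h$ lies strictly between $c'_j$ and $c_j$. Take $u=c'$. Among the entries of $c$ outside position $h$, any entry that is at least $c'_j$ is then at least $c_j$. So $\pi(h)=h$ and $\pi c\ge c'$ imply $\pi c\ge c$, and again $\pi=\mathrm{id}$.

The cells of $D_iC$ do not contribute now, because their slots in direction $j$ exceed $c'_j$. Both cells of $D_jC$ do contribute. Thus
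$$|\beta_{(S,c)}-\beta_{(S,c')}|\le2\tau/\varepsilon.\tag{14}$$

**Step 3: all regular cells are connected.** Inequality (13) connects all types at a given regular label.

Inequality (14) connects any two regular labels that differ in one entry $j$, provided that this entry passes at most one other entry. To apply it, take $h$ to be the entry passed, if there is one, and choose $S$ containing $h$ but not $j$.

Unit steps connect all regular labels with the same ordering. Since $L>n$, we can leave a free slot just below any entry, and let the next larger entry jump into it. So all orderings are connected as well. By (5), the numbers $\beta_\sigma$ for regular cells lie within $\omega$ of each other.

**Step 4: normalization.** Fix $S$. By Lemma 2 and the choice of bulks, the sets $B_\sigma\times J_\sigma$ for regular cells of type $S$ have total $\mu_S^*$-mass $1-O(\omega)$. Since $\nu_S\le2\mu^*_S$ is a probability measure, they also have $\nu_S$-mass $1-O(\omega)$. It follows that $\beta_\sigma=1+O(\omega)$ for every regular cell. Therefore
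$$\nu_S(B_\sigma\times J_\sigma)=(1+O(\omega))\,w_\sigma|\sigma|.$$

Each of these sets, together with its cell, has diameter $O(\omega)$. The remaining mass is $O(\omega)$ for both $\nu_S$ and $w_S$. So $d(\nu,w)=O(\omega)$, which proves (a).

### B.6 Proof of Part (b)

Take a grid $\Lambda$ consisting of the following points:

- $0$, $1$, and the endpoints of all zones and pieces;
- the endpoints and midpoints of the sides of the boxes $Z$;
- all points $s_p$, and the subdivision points between them.

Each block is then a product of single intervals of $\Lambda$.

In each coordinate, choose a threshold in each interval of $\Lambda$. Round a number up within its interval if it exceeds the threshold, and down otherwise. Suppose the thresholds $\xi$ are independent, with piecewise constant densities. Let $\Pi F(y)$ be the expectation of $F$ at the rounding of $y$.

The function $\Pi F$ is a linear combination of products of continuous piecewise linear functions, and it agrees with $F$ on the grid. Its derivative $\partial_S\Pi F(y)$ is the product of the threshold densities at $y_S$, times the expectation of $\Delta_\sigma F$. Here $\sigma$ is the cell whose sides contain $y_S$ and whose other coordinates are the rounding of $y_{N\setminus S}$. Consequently, for any admissible $\mathrm I$, the *rounded method* $F\mapsto\mathrm I(\Pi F)$ is admissible and made of cells of $\Lambda$.

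Suppose that $\mathrm I$ is pure, with graph maps $\zeta_S$. For fixed $\xi$, define weights $w^\xi\in\{0,1\}$ as follows. For each $S$ and each choice of sides in the directions of $S$, evaluate $\zeta_S$ at the thresholds in those sides. Round the result, and give the corresponding cell weight one.

The formula for $\partial_S\Pi F$ shows that the rounded method has weights $\mathbb Ew^\xi$. These satisfy (1) for every choice of piecewise constant densities. So $w^\xi$ itself satisfies (1) for almost every $\xi$.

From now on use uniform thresholds. The rounding of a pure method lies in the polytope spanned by the admissible grid methods with weights in $\{0,1\}$. Rounding is affine. It is also continuous on $\mathcal M$, because each weight is the integral of a bounded function whose discontinuities are null by the marginal condition.

Suppose that $\mu^*$ were in the closed convex hull of the pure methods. Its rounding would then be a finite mixture of methods with weights in $\{0,1\}$.

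Fix a region $Y$. Rounding moves no mass into $\operatorname{int}Y$ from outside. The mass of $\mu^*$ inside lies on closed boxes with corners on the grid, and stays on these boxes. So every method $\nu$ in the mixture satisfies the hypothesis of Lemma 4.

For such a $\nu$, the constant $\kappa$ is a sum of cell weights, and hence an integer. Each inner block lies in at least $M\ge2$ of the boxes $H_p$. The marginal condition gives $2\kappa\le1$, so $\kappa=0$.

However, the rounding of $\mu^*$ has $\kappa>0$, because a positive part of (7) rounds to points of $\operatorname{int}Z'$. This contradiction proves (b). ∎

## C Proofs of the Remaining Claims

### C.1 Proof of Theorem 1

Let $\mathcal C_r$ be the set of $\mu\in\mathcal M$ for which there are admissible $\nu,\nu'\le2\mu$ with $d(\nu,\nu')\ge1/r$. By compactness, $\mathcal C_r$ is closed. A method is decomposable exactly when it lies in some $\mathcal C_r$.

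Apply Theorem 3 with $\omega<1/(2r)$. Part (a) shows that $\mu^*\notin\mathcal C_r$. With $\nu=\mu^*$, it also shows that $d(\mu^*,\mu)<\omega$. So $\mathcal C_r$ is nowhere dense in $\mathcal M$, and $\mathcal C_r\cap\mathcal M^{\rm sym}$ is nowhere dense in $\mathcal M^{\rm sym}$. The Baire category theorem completes the proof. ∎

### C.2 Proof of Theorem 2

The hull is closed. By Theorem 3, its complement is dense in $\mathcal M$ and meets $\mathcal M^{\rm sym}$ in a dense set. ∎

### C.3 Proof of Corollaries 1 and 2

Embed $\mathcal M$ in a product of real lines by the coordinates $\mathrm I_S(y^m)$. We use Milman's theorem [Phe01]: if the closed convex hull of a set is compact, then the extreme points of that hull lie in the closure of the set.

In Corollary 1, the closure of $\mathcal G$ therefore contains every indecomposable method, or every symmetric indecomposable method, respectively. Theorem 1 gives the conclusion.

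For Corollary 2, let $U$ be the open ball of radius $\omega$ about $\mu$. We may assume $U\neq\mathcal M$. Choose an indecomposable $\mu^\circ\in U$, symmetric if $\mu$ is. By Milman's theorem, $\mu^\circ$ is not in the closed convex hull of $\mathcal M\setminus U$.

By strict separation, some finite linear combination of the coordinates is larger at $\mu^\circ$ than anywhere on $\mathcal M\setminus U$. Such a combination is a benchmark. If $\mu$ is symmetric, both $\mu^\circ$ and $U$ are invariant under permutations. Averaging the benchmark over permutations then preserves the strict inequality. ∎

### C.4 Proof of Corollary 3

Take $k=n-1$. Given $\mu$, let $q_j(u)$ be the conditional probability, under $\mu_{N\setminus\{j\}}$, that $y_j\ge u_j$ given $y_{N\setminus\{j\}}=u_{N\setminus\{j\}}$. This function is nonincreasing in $u_j$. Up to null sets, every measurable function with values in $[0,1]$ that is nonincreasing in $u_j$ arises in this way from a unique measure with Lebesgue marginal.

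The fundamental theorem of calculus gives
$$\mathrm I_{N\setminus\{j\}}(F)=\phi_{N\setminus\{j\}}(F)+\int q_j\,\partial_NF\,du.$$
Since $\phi_N(F)=\int\partial_NF\,du$, condition (1) is equivalent to $\sum_jq_j=1$ almost everywhere.

After the reflection $u\mapsto1_N-u$, this is an affine homeomorphism from $\mathcal M$ onto the truthful allocation rules. It takes the pure methods onto the deterministic rules. Theorems 1 and 2 apply because $1<n-1<n$. ∎
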